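# Sharp Limits on the Dependence Retained by Kernel Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection by dependence maximization keeps the features whose Hilbert-Schmidt Independence Criterion (HSIC) with the labels is largest. We determine how much dependence it can be guaranteed to keep. Consider the population HSIC with a Gaussian kernel on the data and a label kernel bounded by one. If $d$ features have HSIC $\varepsilon$, then in the worst case the best subset of at most $\beta d$ features has HSIC

$$\varepsilon^{(1+o(1))\gamma(\beta)},\qquad \gamma(\beta)=\frac{\pi}{2\arcsin\big(\beta/(2-\beta)\big)},$$

as $\varepsilon\to0$ with $\beta^2d/\log(1/\varepsilon)\to\infty$. Discarding a third of the features can thus cube the criterion. Our examples apply to all bandwidths and feature weights at once.

The same exponent governs search. Suppose that some $t$ features have HSIC $\varepsilon$, and that an algorithm sees only HSIC values, with worst-case error $\varepsilon^{\gamma(\beta)}$. Finding a subset with HSIC above $\varepsilon^{\gamma(\beta)}$ then takes $(d/t)^{(\beta+o(1))t}$ evaluations, for fixed $\beta$ and $1\ll\log(1/\varepsilon)\ll t\ll d$.

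Finally, take binary labels and allow any kernel bounded by one on the selected features. As $d\to\infty$, half of the features then retain the value $\varepsilon$. For small $\varepsilon$, a smaller fixed fraction does not.

**Keywords:** kernel methods, feature selection, Hilbert-Schmidt independence criterion, lower bounds, query complexity

## 1. Introduction

Let $x$ be an observation with $d$ features and let $y$ be its label. A feature selector must discard part of $x$ and preserve its relation to $y$. Song et al. (2012) measure this relation by HSIC (Gretton et al., 2005) and pose the problem

$$Q(t)=\max_{|T|\le t}\ \mathrm{HSIC}(T), \tag{1}$$

where $\mathrm{HSIC}(T)$ is computed from the features in $T$. They approach (1) by backward elimination (BAHSIC), forward selection and feature weighting, and they let the bandwidth adapt along the way.

The value such a method reaches is limited by the optimum in (1) and by the cost of searching for it. We determine both limits, and then ask how much a change of kernel can help.

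### 1.1 Limits of the Criterion

With a linear kernel, HSIC is a sum of nonnegative scores, one per feature. The best $t$ features therefore retain at least a fraction $t/d$ of it. Mutual information has no comparable guarantee: if the label is the parity of $d$ random bits, dropping any one bit removes all information.

The Gaussian kernel lies between these cases. A fraction $\beta$ of sufficiently many features always retains a *power* of the original HSIC (Theorem 1). The best possible power is $\gamma(\beta)$ (Theorem 4). Neither tuning the bandwidth nor weighting the selected features improves it.

Leaving the Gaussian family does improve it. For binary labels, large $d$ and an arbitrary bounded kernel on the selected features, the exponent becomes

$$\gamma^*(\beta)=\max\{1,(1-\beta)/\beta\}$$

(Theorem 9). The table compares the two. Its first column corresponds to one round of BAHSIC with the recommended 10% elimination.

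| Fraction kept, $\beta$ | $0.9$ | $2\sqrt2-2$ | $2/3$ | $1/2$ | $1/3$ | $0.1$ |
|---|---|---|---|---|---|---|
| Gaussian kernels, $\gamma$ | 1.64 | 2 | 3 | 4.62 | 7.80 | 29.8 |
| Arbitrary kernels, $\gamma^*$ | 1 | 1 | 1 | 1 | 2 | 9 |

### 1.2 Limits of the Algorithms

Theorem 1 can be applied to the optimal set in (1). It shows that exhaustive search over subsets of size about $\beta t$ reaches roughly $Q(t)^{\gamma(\beta)}$. We prove that this has the optimal exponent among algorithms that see only approximate HSIC values (Theorem 7 and Corollary 8). The lower bound covers any combination of forward steps, backward steps, reweighting and bandwidth selection in that model.

The closest earlier bounds come from population recovery and secret sharing. In particular, an example of Polyanskiy et al. (2017) yields the exponent $\gamma^*$, which is strictly smaller than $\gamma$ for every $\beta<1$. The arcsine itself is known from analytic continuation. Section 6 explains what we take from these works.

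Section 2 fixes notation. Section 3 treats the optimum of (1), Section 4 treats search, and Section 5 treats arbitrary kernels.

## 2. Notation

All HSIC values are population values. Let $l$ be a label kernel with $l(y,y)\le1$ and feature map $\psi$, and put $\bar l(y,y')=\langle\psi(y)-\mathbb E\psi,\ \psi(y')-\mathbb E\psi\rangle$. For an independent copy $(x',y')$ of $(x,y)$,

$$\mathrm{HSIC}(T)=\mathbb E\big[k_T(x,x')\,\bar l(y,y')\big],\qquad \mathbb E|\bar l(y,y')|\le\mathbb E\|\psi-\mathbb E\psi\|^2\le1. \tag{2}$$

A *product kernel* has the form $k_T(x,x')=\prod_{j\in T}k_j(x_j,x_j')$. Each $k_j$ is positive definite, takes values in $[0,1]$, and equals one on the diagonal. The Gaussian kernel $\exp(-\sigma\|x_T-x_T'\|^2)$ is an example. A *mixture* averages product kernels over a probability measure that does not depend on $T$. The Laplace kernel $\exp(-\sigma\|x_T-x_T'\|)$ is a mixture of Gaussians. In all these cases $0\le\mathrm{HSIC}(T)\le1$.

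For $w\in[0,\infty)^d$, we write $\mathrm{HSIC}[w]$ for the criterion with kernel $\exp(-\sum_jw_j(x_j-x_j')^2)$. This covers every choice of subset, bandwidth and feature weights.

Our examples have balanced labels $y\in\{\pm1\}$ and $l(y,y')=yy'$, so that $\bar l=l$. Throughout, $[d]=\{1,\dots,d\}$ and

$$L=\log\frac1\varepsilon,\qquad b=\frac{\beta}{2-\beta},\qquad \theta=\arcsin b,\qquad\gamma(\beta)=\frac{\pi}{2\theta}.$$

The function $\gamma$ is strictly decreasing on $(0,1]$ and satisfies $(2-\beta)/\beta\le\gamma(\beta)\le\pi/\beta$. The product $\beta\gamma(\beta)$ extends to a positive continuous function on $[0,1]$.

## 3. Dependence Retained by a Subset

We first prove the guarantee. We then construct distributions whose HSIC is given by a power series of our choice, and choose the series to match the guarantee.

### 3.1 HSIC Retains a Power of Its Value

**Theorem 1 (Retained dependence)** *Let the data kernel be a mixture of product kernels. Let $S$ be a set of $s$ features, $0<\beta<1$ and $t\ge0$. For every distribution,*

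$$\max_{T\subseteq S,\ |T|\le t}\mathrm{HSIC}(T)\ \ge\ \mathrm{HSIC}(S)^{\gamma(\beta)}-\Pr\big(\mathrm{Bin}(s,\beta)>t\big).$$

*A uniformly random subset of $S$ of a suitable size at most $t$ attains this bound in expectation.*

**Proof** Consider the polynomial

$$F(p)=\sum_{T\subseteq S}p^{|T|}(1-p)^{s-|T|}\,\mathrm{HSIC}(T)=\mathbb E\Big[\bar l(y,y')\prod_{j\in S}\big(k_j+(1-k_j)(1-p)\big)\Big].$$

Here $k_j=k_j(x_j,x_j')$, and the expectation includes the mixing measure. For complex $p$ with $|1-p|\le1$, each factor is a convex combination of $1$ and $1-p$. Hence $|F(p)|\le1$ by (2).

On the strip $0\le\operatorname{Re}u\le\pi/2$, put $p(u)=2b/(b+\sin u)$. There $\operatorname{Re}\sin u\ge0$, so

$$|1-p(u)|=\Big|\frac{\sin u-b}{\sin u+b}\Big|\le1.$$

On the right edge $\sin u=\cosh(\operatorname{Im}u)\ge1$, so $p(u)\in(0,\beta]$. Also $p(\theta)=1$. Since $F\ge0$ on $[0,1]$, Hadamard's three-lines theorem gives

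$$\mathrm{HSIC}(S)=F(1)\le\Big(\max_{0\le p\le\beta}F(p)\Big)^{2\theta/\pi}.$$

Thus $F(p)\ge\mathrm{HSIC}(S)^{\gamma(\beta)}$ for some $p\in[0,\beta]$. This $F(p)$ is the expected HSIC of a uniform subset whose size has law $\mathrm{Bin}(s,p)$. Sizes above $t$ contribute at most $\Pr(\mathrm{Bin}(s,\beta)>t)$. ∎

### 3.2 A Family of Examples

For a power series $f(z)=\sum_{n\ge0}\mu_nz^n$, write $\|f\|=\sum_n|\mu_n|$. Suppose that the $\mu_n$ are real, $\|f\|\le1$ and $f(1)=0$. Given a set $S\subseteq[d]$ of size $s\ge1$ and a large integer $R$, generate $(x,y)$ as follows.

1. With probability $|\mu_n|$, set $N=n$ and $y=\operatorname{sign}\mu_n$. With the remaining probability, set $N=0$ and draw $y$ uniformly.
2. Regard the features as bins. Throw $N$ balls independently and uniformly into the bins of $S$. Put one ball in each bin outside $S$.
3. Give each ball an independent mass $V$, uniform on $\{R,R^2,\dots,R^R\}$. Let $x_j$ be the square root of the total mass in bin $j$.

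Then $\mathbb E[y\mathbf 1\{N=n\}]=\mu_n$, and the labels are balanced because $f(1)=0$.

**Lemma 2 (HSIC of the examples)** *Put $q_j=1-\mathbb Ee^{-w_jV}\in[0,1]$. As $R\to\infty$ with $f,d,s$ fixed, uniformly in $w$ and $S$,*

$$\mathrm{HSIC}[w]=f\Big(1-\frac1s\sum_{j\in S}q_j\Big)^2\prod_{j\notin S}(1-q_j)^2+o(1). \tag{3}$$

*In particular, $\mathrm{HSIC}(S)\to f(0)^2$ for the Gaussian kernel with any fixed $\sigma>0$.*

**Proof** Two independent observations contain finitely many balls, and the law of this number does not depend on $R$. All the masses are therefore distinct with probability $1-o(1)$.

Assume that they are, and let $M$ be the largest mass in bin $j$ over both observations. One of $x_j^2,x_j'^2$ is at least $M$, and the other is at most $M/(R-1)$. Hence

$$0\le2x_jx_j'\le c\,(x_j^2+x_j'^2),\qquad c=2/\sqrt{R-1}.$$

This also holds for empty bins. Put $a=\sum_jw_j(x_j^2+x_j'^2)$. The kernel lies between $e^{-a}$ and $e^{-(1-c)a}$. These differ by at most $ca\,e^{-(1-c)a}\le c/(1-c)$, whatever the value of $a$. Consequently

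$$\mathrm{HSIC}[w]=\mathbb E[yy'e^{-a}]+o(1)=\Big(\mathbb E\big[y\,e^{-\sum_jw_jx_j^2}\big]\Big)^2+o(1).$$

The last exponential factors over the balls. A thrown ball contributes $1-s^{-1}\sum_{j\in S}q_j$ in expectation, and the ball in a bin $j\notin S$ contributes $1-q_j$. Summing over $N$ gives (3). Finally, $q_j=0$ if $w_j=0$, and $q_j\to1$ if $w_j=\sigma$. ∎

The next lemma produces admissible series from bounded analytic functions.

**Lemma 3 (Coefficient bound)** *Let $G$ be analytic near the half-plane $\operatorname{Re}\zeta\ge0$, bounded by one on that half-plane, and real for $\zeta>0$. Suppose that $|G'|\le\Lambda$ on the imaginary axis, where $\Lambda\ge2$. Then*

$$h_G(z)=\Big(\frac{1-z}2\Big)^2G\Big(\frac{1+z}{1-z}\Big)$$

*has real Taylor coefficients, $h_G(1)=0$ and $\|h_G\|\le\sqrt{6\Lambda}$.*

**Proof** The function $h_G$ is continuous on the closed unit disc, bounded by one, real on the real axis, and zero at $z=1$. On the rest of the unit circle,

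$$|h_G'|=\big|-\tfrac{1-z}2\,G+\tfrac12G'\big|\le1+\Lambda/2\le\Lambda.$$

Its boundary function is thus $\Lambda$-Lipschitz. By Parseval's identity, its coefficients satisfy $\sum a_n^2\le1$ and $\sum n^2a_n^2\le\Lambda^2$. Cauchy–Schwarz gives

$$\|h_G\|^2\le\sum_n\Big(1+\frac{n^2}{\Lambda^2}\Big)a_n^2\cdot\sum_{n\ge0}\Big(1+\frac{n^2}{\Lambda^2}\Big)^{-1}\le2\Big(1+\frac{\pi\Lambda}2\Big)\le6\Lambda.\qquad∎$$

### 3.3 The Exponent Is Optimal

**Theorem 4 (Unavoidable loss)** *Let $d\ge1$, $\sigma>0$, $0<\beta<1$ and $0<\varepsilon\le10^{-3}$. There is a distribution on $\mathbb R^d\times\{\pm1\}$ with $\mathrm{HSIC}([d])>\varepsilon$ for the Gaussian kernel with parameter $\sigma$, such that*

$$\mathrm{HSIC}[w]\le\delta:=(100\,\varepsilon L)^{\gamma(\beta)}$$

*for every $w$ with at most $\beta d$ nonzero entries. If $d$ is large enough in terms of $\varepsilon$ and $\beta$, the features can be taken to be two-valued.*

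**Proof** Since $100\varepsilon L<1$, we can define $\lambda>0$ by $e^{-2\lambda\theta}=100\varepsilon L$. Then $2\lambda\theta\le L$ and $\delta=e^{-\pi\lambda}$.

The cosine maps the strip $|\operatorname{Re}v|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $v$ with $-v$. The rule

$$g(\cos v)=\cosh(\lambda v)$$

therefore defines an analytic function on that domain, the singularity at $1$ being removable. It is real on the positive axis and has four properties.

- The closed right half-plane corresponds to $|\operatorname{Re}v|\le\pi/2$. There $|g|\le\cosh(\lambda\pi/2)$.
- The imaginary axis corresponds to $|\operatorname{Re}v|=\pi/2$, where $|\sin v|\ge1$. There $|g'|=\lambda|\sinh(\lambda v)/\sin v|\le\lambda\cosh(\lambda\pi/2)$.
- The ray $[1,\infty)$ corresponds to imaginary $v$. There $|g|\le1$.
- We have $g(b)=\cosh(\lambda(\pi/2-\theta))\ge e^{-\lambda\theta}\cosh(\lambda\pi/2)$.

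Put $G(\zeta)=g(b\zeta)/\cosh(\lambda\pi/2)$. Since $b\lambda\le\theta\lambda\le L$, Lemma 3 applies with $\Lambda=L$. Thus $f=h_G/\sqrt{6L}$ is admissible in Section 3.2.

For $z\in[1-\beta,1)$ we have $b(1+z)/(1-z)\ge1$. The last two properties of $g$ now give

$$f(0)^2\ge\frac{e^{-2\lambda\theta}}{96L}>\varepsilon,\qquad f(z)^2\le\frac{e^{-\pi\lambda}}{24L}\le\frac\delta2\quad\text{for }z\in[1-\beta,1]. \tag{4}$$

Take $S=[d]$. If $w$ has at most $\beta d$ nonzero entries, the argument of $f$ in (3) lies in $[1-\beta,1]$. Both claims follow from Lemma 2 when $R$ is large.

For two-valued features, set $x_j=\sqrt R$ if bin $j$ is occupied and $x_j=0$ otherwise. As $d\to\infty$, the balls of two observations all land in distinct bins with probability $1-o(1)$. On this event the kernel is a product over the balls, with a factor $e^{-w_jR}$ for a ball in bin $j$. So (3) holds with $q_j=1-e^{-w_jR}$ as $d\to\infty$, uniformly in $w$ and $R$. We conclude as before. ∎

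HSIC is linear in the data kernel. The bound $\delta$ therefore also holds for the Laplace kernel, and for every other mixture of Gaussians, on the selected features.

**Corollary 5 (Worst-case value)** *Fix a Gaussian kernel. Let $W(d,t,\varepsilon)$ be the infimum of $Q(t)$ over distributions and label kernels as in Section 2 with $\mathrm{HSIC}([d])\ge\varepsilon$. If $\varepsilon\to0$, $t<d$ and $t^2/(dL)\to\infty$, then*

$$W(d,t,\varepsilon)=\varepsilon^{(1+o(1))\gamma(t/d)}.$$

**Proof** The upper bound is Theorem 4, since $100\varepsilon L=\varepsilon^{1-o(1)}$.

For the lower bound, choose $\eta\to0$ with $\eta^2t^2/(dL)\to\infty$. Apply Theorem 1 with $S=[d]$ and $\beta=(1-\eta)t/d$. By the Chernoff bound, the binomial tail is at most $e^{-\eta^2t/2}$. This is $o(\varepsilon^{\gamma(\beta)})$, because $\gamma(\beta)L\le\pi Ld/((1-\eta)t)$. Finally, $\gamma(\beta)/\gamma(t/d)\to1$ by the uniform continuity and positivity of $\beta\gamma(\beta)$. ∎

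The scale $\sqrt{dL}$ in Corollary 5 cannot be lowered, by known results on polynomial approximation. For $2^{-d}\le\eta\le1/3$, approximating the AND of $d$ bits uniformly within $\eta$ requires degree $\Omega(\sqrt{d\log(1/\eta)})$ (Kahn et al., 1996; Buhrman et al., 1999). For $t$ below this degree, linear programming duality gives a signed measure $\nu$ on $\{0,1\}^d$ with total absolute mass one. Its marginals on $t$ coordinates vanish, and $\nu(1,\dots,1)>\eta$ (see Bogdanov et al., 2016).

Draw $x$ from $|\nu|$ and set $y=\operatorname{sign}\nu(x)$. Any $t$ features are then independent of $y$. As the features are scaled up, $\mathrm{HSIC}([d])\to\sum_x\nu(x)^2>\eta^2$. Hence there is an absolute constant $c>0$ such that $W=0$ whenever $4^{-d}\le\varepsilon\le1/9$ and $t\le c\sqrt{dL}$.

## 4. Searching for Features via HSIC

In this section the data kernel is Gaussian, $y\in\{\pm1\}$ and $l(y,y')=yy'$.

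### 4.1 Backward Elimination in Batches

Random subsets of a suitable size attain the guarantee of Theorem 1. BAHSIC with 10% elimination does not. In each round it removes the tenth of the features whose individual deletion leaves the largest HSIC. Duplicated features, a familiar difficulty for such scores, are enough to defeat it.

**Proposition 6 (Loss in one round)** *For every $d$ divisible by 100 there is a distribution on $\{\pm1\}^d\times\{\pm1\}$ with the following properties. For all $\sigma\ge1/(2d)$, $\mathrm{HSIC}([d])$ is at least a positive absolute constant. For all $\sigma>0$, the features left after the first round are jointly independent of $y$.*

**Proof** Let $y$ be the product of independent uniform signs $z_0,\dots,z_{10}$. Use $d/10$ copies of $z_0$ and $9d/100$ copies of each other sign as features. If $T$ contains $n_i$ copies of $z_i$, then

$$\mathrm{HSIC}(T)=\prod_{i=0}^{10}\frac{1-\rho^{n_i}}2,\qquad\rho=e^{-4\sigma}.$$

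This gives the first claim. Deleting one of $n$ copies multiplies HSIC by $1-(1-\rho)/(\rho^{1-n}-\rho)$, which is strictly increasing in $n$. The first round therefore deletes exactly the copies of $z_0$. ∎

### 4.2 The Number of Evaluations

An *evaluation with tolerance $\tau$* takes any $w\in[0,\infty)^d$ and returns a number within $\tau$ of $\mathrm{HSIC}[w]$. An algorithm may be adaptive and randomized, but has no other access to the distribution.

This models a selector that relies only on an error bound for its estimates, such as Theorem 4 of Song et al. (2012). It does not cover methods that inspect the data in other ways or exploit the form of the estimation error. Below, $Q(t)$ refers to a fixed known $\sigma>0$.

**Theorem 7 (Lower bound for search)** *Let $0<\varepsilon\le10^{-3}$, and let $1\le r<t\le d$ be integers with $r^2\ge2tL$. Put $\delta=(100\varepsilon L)^{\gamma(r/t)}$. For every algorithm making at most $M$ evaluations with tolerance $\delta$, there are a distribution with $Q(t)>\varepsilon$ and valid answers such that the output $\hat w$ satisfies*

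$$\Pr\big(\mathrm{HSIC}[\hat w]>\delta\big)\le(M+1)\Big(\frac{2et}d\Big)^r.$$

**Proof** We may assume $d>2et$. Take the series $f$ from Theorem 4 with $\beta=r/t$. Let $S$ be a uniformly random set of $t$ features. Choose $R$ so large that $\mathrm{HSIC}(S)>\varepsilon$ and the error in (3) is at most $\delta/2$.

Fix $w$, and put $Z=\sum_{j\in S}q_j$ and $Z'=\sum_{j\notin S}q_j$. If $\mathrm{HSIC}[w]>\delta$, then

$$f(1-Z/t)^2\,e^{-2Z'}>\delta/2.$$

By (4) this forces $Z>r$. Since $|f|\le1$ on $[0,1]$, it also forces

$$Z'<\frac12\log\frac2\delta\le\frac12\Big(\log2+\frac{\pi Lt}r\Big)\le\frac{2Lt}r\le r.$$

Hence $Z>a:=\max\{r,(Z+Z')/2\}$. The number $a$ does not depend on $S$, and $\mathbb EZ=t(Z+Z')/d\le2ta/d$. The Chernoff bound remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). It gives

$$\Pr_S\big(\mathrm{HSIC}[w]>\delta\big)\le\Big(\frac{e\,\mathbb EZ}a\Big)^a\le\Big(\frac{2et}d\Big)^r. \tag{5}$$

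Answer $0$ whenever $\mathrm{HSIC}[w]\le\delta$, and answer exactly otherwise. Fix the algorithm's random choices and consider its run when every answer is $0$. That run produces at most $M+1$ vectors, counting the output, and they do not depend on $S$. Unless one of them has HSIC above $\delta$, it is the actual run and the algorithm fails.

A union bound with (5) proves the claim on average over $S$. It therefore holds for some $S$. ∎

**Corollary 8 (Exact exponent for search)** *Fix $0<\beta<1$ and put $\tau=\varepsilon^{\gamma(\beta)}$. Consider algorithms that use evaluations with tolerance $\tau$ and, whenever $Q(t)\ge\varepsilon$, return with probability at least $1/2$ a set of at most $t$ features with HSIC above $\tau$. If $\varepsilon\to0$, $t/L\to\infty$ and $d/t\to\infty$, the least worst-case number of evaluations is*

$$(d/t)^{(\beta+o(1))t}.$$

**Proof** Fix a small $\eta>0$.

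For the lower bound, take $r=\lfloor(\beta-\eta)t\rfloor$. Eventually $r^2\ge2tL$, and $\delta\le\tau$ because $\gamma(r/t)\ge\gamma(\beta-\eta)>\gamma(\beta)$. Theorem 7 gives $M+1\ge\frac12(d/(2et))^r$.

For the upper bound, take $r=\lfloor(\beta+2\eta)t\rfloor$. Apply Theorem 1 to an optimal set, with parameter $\beta+\eta$. Eventually

$$Q(r)\ge\varepsilon^{\gamma(\beta+\eta)}-e^{-2\eta^2t}>3\tau.$$

Evaluate all sets of size at most $r$ and return one with the largest answer. Its HSIC exceeds $\tau$, and there are at most $(ed/r)^r$ such sets.

Both bounds have the form $(d/t)^{(1+o(1))r}$. Letting $\eta\to0$ completes the proof. ∎

## 5. Arbitrary Kernels on the Selected Features

Song et al. (2012) adapt a kernel parameter after each round. We now allow the whole kernel to adapt. Let $y\in\{\pm1\}$, $l(y,y')=yy'$ and $\bar y=y-\mathbb Ey$. Define

$$D(T)=\mathbb E\big|\mathbb E[\bar y\mid x_T]\big|=\sup_{|g|\le1}\big|\mathbb E[\bar y\,g(x_T)]\big|\le1,$$

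where $g$ may be real or complex.

The largest HSIC attainable on $T$ by a kernel bounded by one is $D(T)^2$. Indeed, functions in the unit ball of its Hilbert space are bounded by one, and the kernel $g(x_T)g(x_T')$ with an optimal real $g$ gives equality. For balanced labels, $(1+D(T))/2$ is the best classification accuracy on $T$.

**Theorem 9 (Threshold at one half)** *Let $0<\beta<1$.*

*(a) For all $\varepsilon,\alpha\in(0,1)$ there is $d_0=d_0(\beta,\varepsilon,\alpha)$ with the following property. If $d\ge d_0$ and $\mathrm{HSIC}([d])\ge\varepsilon$ for some product kernel, then some $T$ with $|T|\le\beta d$ satisfies*

$$D(T)\ge\varepsilon^{\gamma^*(\beta)/2}-\alpha.$$

*(b) For all $d\ge1$, $\sigma>0$ and $0<\varepsilon\le10^{-3}$, there is a distribution with Gaussian $\mathrm{HSIC}([d])>\varepsilon$ such that $D(T)^2\le(100\varepsilon L)^{\gamma^*(\beta)}$ whenever $|T|\le\beta d$.*

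Part (b) adapts the example of Polyanskiy et al. (2017, Proposition 9). Part (a) needs a further idea. A function that witnesses the dependence combines many kernel sections, with cancellation between them. Treating the sections separately would lose a factor of order $\varepsilon^{-1/2}$ in $D(T)$. We preserve the cancellation by separating small coordinate deviations from large ones.

Let $k=k_{[d]}$ be a product kernel, and let $\omega(x)=\sum_{i=1}^nc_ik(x,\xi_i)$. For $0<\rho\le1/2$, put

$$u_{ij}=1-k_j(x_j,\xi_{ij}),\qquad a_{ij}=\min(u_{ij},\rho),\qquad v_{ij}=\frac{(u_{ij}-\rho)_+}{1-\rho}.$$

Then $v_{ij}\in[0,1]$ and $1-u_{ij}=(1-a_{ij})(1-v_{ij})$. For $J\subseteq[d]$ and a complex vector $\mathbf p=(p_j)_{j\notin J}$, define

$$H(x;\mathbf p)=\sum_ic_i\prod_{j\in J}(1-u_{ij})\prod_{j\notin J}(1-a_{ij})(1-p_jv_{ij}).$$

In particular, $H(x;\mathbf 1)=\omega(x)$.

**Lemma 10 (Cancellation is preserved)** *Suppose that $\sum_i|c_i|\le C$ and that $|\omega|\le1$ on the whole product domain. For every $\eta\in(0,1)$ there is a set $J$, of size bounded in terms of $n,C,\rho,\eta$ only, such that $|H(x;\mathbf p)|\le1+\eta$ for all $x$ and all $\mathbf p$ with $|1-p_j|\le1$ for every $j\notin J$.*

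**Proof** Each $\Delta_j=\sqrt{1-k_j}$ is a multiple of a distance in feature space. So $\Delta_j$ and $\Delta=(\sum_j\Delta_j^2)^{1/2}$ satisfy the triangle inequality. Choose $K>0$, and then $0<\tau\le\rho/4$, so that

$$C\big(2e^{-\rho K^2}+10\tau K^2/\rho\big)\le\eta. \tag{6}$$

Let $J$ consist of all $j$ such that $\Delta_j(\xi_i,\xi_{i'})>\tau$ for some pair of centres with $\Delta(\xi_i,\xi_{i'})\le3K$. Then $|J|\le9n^2K^2/\tau^2$.

Fix $x$ and $\mathbf p$, and write $H=\sum_ic_iH_i$. Since $|1-p_jv_{ij}|\le1$ and $a_{ij}\ge\rho u_{ij}$, every factor of $H_i$ has modulus at most one, and

$$|H_i|\le e^{-\rho\Delta(x,\xi_i)^2}.$$

If no centre is within distance $K$ of $x$, then $|H|\le\eta$. Otherwise we may assume $\Delta(x,\xi_1)\le K$.

Put $B=\{j\notin J:u_{1j}>\rho/2\}$, so that $|B|\le2K^2/\rho$. Let $\tilde x$ agree with $\xi_1$ on $B$ and with $x$ elsewhere. Then $\Delta(x,\tilde x)\le K$. Put

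$$\kappa=\prod_{j\in B}(1-a_{1j})(1-p_jv_{1j}),\qquad|\kappa|\le1.$$

We compare $H_i$ with $\kappa\,k(\tilde x,\xi_i)$.

*Far centres.* Suppose $\Delta(x,\xi_i)>2K$. Then $\Delta(\tilde x,\xi_i)>K$. As $k\le e^{-\Delta^2}$, both quantities have modulus at most $e^{-\rho K^2}$.

*Near centres.* Suppose $\Delta(x,\xi_i)\le2K$. Then $\Delta(\xi_i,\xi_1)\le3K$. For $j\notin J$ it follows that $\Delta_j(\xi_i,\xi_1)\le\tau$, and hence $|u_{ij}-u_{1j}|\le2\tau$.

For $j\notin J\cup B$ this gives $u_{ij}\le\rho$. Thus $H_i$ and $k(\tilde x,\xi_i)$ have the same factors outside $B$.

For $j\in B$, the factor of $H_i$ is $1-\min(u,\rho)-p_j(u-\rho)_+$ at $u=u_{ij}$. This function of $u$ is 2-Lipschitz, so the factor is within $4\tau$ of the corresponding factor of $\kappa$. The factor of $k(\tilde x,\xi_i)$ is within $\tau^2\le\tau$ of one. Therefore $|H_i-\kappa\,k(\tilde x,\xi_i)|\le5\tau|B|$.

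By (6), the two cases give $|H-\kappa\,\omega(\tilde x)|\le\eta$. Since $|\kappa\,\omega(\tilde x)|\le1$, the lemma follows. ∎

**Proof of Theorem 9** *(a)* Fix $0<\beta'<\beta$ and $0<\eta<\sqrt\varepsilon/2$.

*A finite witness.* Let $\mu=\mathbb E[\bar y\,k(\cdot,x)]$, whose squared Hilbert norm is $\mathrm{HSIC}([d])\ge\varepsilon$. Average $n=\lceil1/(\varepsilon\eta^2)\rceil$ independent copies of $\bar y\,k(\cdot,x)/\|\mu\|_{\mathcal H}$. The mean squared distance of this average from $\mu/\|\mu\|_{\mathcal H}$ is at most $\eta^2$. Take a realization within distance $\eta$ and divide it by $1+\eta$. This gives $\omega=\sum_{i\le n}c_ik(\cdot,\xi_i)$ with

$$|\omega|\le1,\qquad\sum_i|c_i|\le C:=2/\sqrt\varepsilon,\qquad\mathbb E[\bar y\,\omega(x)]\ge\sqrt\varepsilon-2\eta.$$

Apply Lemma 10 with $\rho=\beta'\eta^2/C^2$. The polynomial $F(p)=\mathbb E[\bar y\,H(x;p\mathbf 1)]$ then satisfies

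$$F(1)\ge\sqrt\varepsilon-2\eta,\qquad|F(p)|\le1+\eta\quad\text{for }|1-p|\le1. \tag{7}$$

*Simulation on a random subset.* Let $U$ contain each $j\notin J$ independently with probability $\beta'$, and put $T=J\cup U$. For complex $p$ with $|p-\beta'|\le\beta'$, define

$$g_T(x)=\sum_ic_i\prod_{j\in J}(1-u_{ij})\prod_{j\in U}\Big(1-\frac{a_{ij}}{\beta'}\Big)\Big(1-\frac p{\beta'}v_{ij}\Big).$$

This function depends only on $x_T$. We compare it with $H_U(x)=H(x;(p/\beta')\mathbf 1_U)$. Lemma 10 gives $|H_U|\le1+\eta$, and independence gives $\mathbb E_UH_U(x)=H(x;p\mathbf 1)$.

The two functions differ only in that $Z_i=\prod_{j\in U}(1-a_{ij}/\beta')$ replaces its mean $\prod_{j\notin J}(1-a_{ij})$. Since $a_{ij}\le\rho\le\beta'$, telescoping yields

$$\operatorname{Var}Z_i=\prod_j\Big(1-2a_{ij}+\frac{a_{ij}^2}{\beta'}\Big)-\prod_j(1-a_{ij})^2\le\frac\rho{\beta'}\sum_ja_{ij}\prod_{j'\ne j}(1-a_{ij'})\le\frac\rho{\beta'}.$$

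Here the indices run outside $J$. The last sum is at most one because it is the probability of exactly one success in independent trials. It follows that

$$\mathbb E_U|g_T(x)-H_U(x)|\le C\sqrt{\rho/\beta'}=\eta.$$

Let $\hat g_T$ be the projection of $g_T$ onto the closed unit disc. The projection is 1-Lipschitz and moves $H_U$ by at most $\eta$. Hence $\mathbb E_U|\hat g_T(x)-H_U(x)|\le2\eta$, and so $|F(p)|\le\mathbb E_UD(T)+2\eta$.

The bound on $|J|$ does not depend on $d$, the kernel or the distribution. Thus $\Pr(|T|>\beta d)\le\eta$ for all large $d$. With $D^*=\max_{|T|\le\beta d}D(T)$, we obtain

$$|F(p)|\le D^*+3\eta\quad\text{for }|p-\beta'|\le\beta'. \tag{8}$$

*Passing to $p=1$.* If $\beta'\ge1/2$, the disc in (8) contains $1$. Otherwise apply the three-lines theorem to $F(2/(1+\zeta))$ on the strip $0\le\operatorname{Re}\zeta\le(1-\beta')/\beta'$. The strip maps into the disc in (7), its right edge maps into the disc in (8), and $\zeta=1$ maps to $p=1$. In both cases,

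$$\sqrt\varepsilon-2\eta\le(1+\eta)\,(D^*+3\eta)^{1/\gamma^*(\beta')}.$$

Taking $\beta'$ close to $\beta$ and $\eta$ small proves (a).

*(b)* Use Section 3.2 with $S=[d]$ and $R$ large. Let $|T|=\beta'd$ with $0<\beta'\le\beta$, and let $N_T$ count the balls in $T$. Given $N_T$, the vector $x_T$ is independent of $y$. Therefore

$$D(T)\le\sum_n\big|\mathbb E[y\mathbf 1\{N_T=n\}]\big|=\|f(1-\beta'+\beta'z)\|.$$

For $\beta\ge1/2$, take $f(z)=\sqrt{2\varepsilon}\,(1-z)$. Then $f(0)^2>\varepsilon$ and $D(T)^2\le8\varepsilon\le100\varepsilon L$.

For $\beta<1/2$, let $h_\lambda$ denote $h_G$ for $G(\zeta)=e^{-\lambda\zeta}$. Choose $\lambda$ with $e^{-2\lambda}=100\varepsilon L$, so that $0<\lambda\le L$. By Lemma 3, $f=h_\lambda/\sqrt{6L}$ is admissible, and $f(0)^2=100\varepsilon/96>\varepsilon$. Substitution gives

$$h_\lambda(1-\beta'+\beta'z)=\beta'^2e^{-\lambda(1-\beta')/\beta'}\,h_{\lambda/\beta'}(z).$$

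Lemma 3 also gives $\|h_{\lambda/\beta'}\|\le\sqrt{6L/\beta'}$. Hence $D(T)\le e^{-\lambda(1-\beta)/\beta}$, as required. ∎

## 6. Connections to Other Work

We now relate these results to earlier limits on feature selection, and give the sources of our techniques.

### 6.1 Limitations of Feature Selection

Cover and Van Campenhout (1977) showed that the Bayes errors of feature subsets can be ordered in any way consistent with inclusion. Liu and Ruan (2020, 2024) showed that maximizing a kernel dependence measure can omit features needed to explain the label, even with continuous weights. Those results concern which subsets are preferred. Ours concern the value attainable under a budget and the number of evaluations needed to attain it.

Hiding a random set from an approximate oracle, as in Theorem 7, is a standard technique. See Horel and Singer (2016) for its use with approximately submodular functions.

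### 6.2 Secret Sharing and Population Recovery

Bogdanov and Williamson (2017) constructed pairs of distributions on $d$ bits that AND distinguishes with constant advantage, although their marginals on $t$ bits are within distance $e^{-\Omega(d/t)}$. Bogdanov et al. (2019) extended this line of work. By the argument after Corollary 5, such pairs give HSIC examples with an unspecified constant in the exponent.

Polyanskiy et al. (2017), building on Dvir et al. (2012) and Moitra and Saks (2013), found the exponent $\gamma^*$ for recovering the probability of one string from randomly erased samples. We take from them the use of signed generating functions, the three-lines step in Theorem 9(a), and the example behind Theorem 9(b).

Lemma 10 carries their threshold from the probability of one string to HSIC with any product kernel. The larger exponent $\gamma$ arises for a different reason. In our examples, Gaussian kernels on a subset see the generating function only on a real segment, whereas arbitrary kernels see it on a disc.

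### 6.3 Analytic Continuation

The number $1/\gamma(\beta)$ is the harmonic measure of a radial slit of length $\beta$, seen from the centre of the unit disc. It is classical and appears in Beurling's projection theorem (Garnett and Marshall, 2005).

Brown and Grabovsky (2024) obtained the sharp exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating completely monotone functions from $[0,1]$ to a point $x_0$. This equals $1/\gamma(\beta)$ at $x_0=(2-\beta)/\beta$. We claim no novelty for the analytic exponent. Our contribution is to show that it governs problem (1), both as a guarantee for all distributions and as a limit for all feature weights.

## 7. Conclusion

For Gaussian HSIC, one exponent determines both the dependence that a feature budget can retain and the cost of finding it from approximate evaluations. Bandwidth selection and feature weighting cannot improve this exponent. For binary labels and many features, a freely chosen kernel can, and it loses nothing until half of the features have been discarded.

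These are worst-case statements about population values. The bounds of Theorems 1 and 4 differ by a power of $\log(1/\varepsilon)$, which we have not determined. The kernel in Theorem 9(a) depends on the distribution, and we have not studied how many samples are needed to find it.
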